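# Lower bounds for the shrinking projection method with cyclic and random orders for fixed point problems and systems of equilibrium problems in a fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the speed of the shrinking projection method depends on the order in which the operators are used. The method is taken in the form of Takahashi, Takeuchi and Kubota: the first outer set is the domain, and the anchor may lie outside it. The operators are metric projections with a constant relaxation, the data have bounded diameter, and the solution set contains a unit ball.

In every dimension above an absolute constant, the worst-case error of the cyclic order after $n$ steps is of exact order $n^{-1/2}$, already for two polytopes. Randomization does not remove this slowness. For every $\eta>0$ there is a fixed dimension in which, for each large $n$, one pair of polytopes keeps the error above $cn^{-1/2-\eta}$ for all orders that never use an index more than $2\log_2 n$ times in a row. A uniformly random order has this property with high probability. On the same problems in $\mathbb R^d$, the greedy order and the product of the operators have error $O(\exp(-an^{1/d}))$. The separation carries over to systems of two equilibrium problems.

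**MSC:** 47H09; 47J25; 90C25

**Keywords:** shrinking projection method; cyclic order; random order; system of equilibrium problems; worst-case rate

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given bifunctions $F_1,\dots,F_M:C\times C\to\mathbb R$ and mappings $S_1,\dots,S_N:C\to C$, consider the problem of finding $x\in C$ with

$$F_k(x,y)\ge0\quad(y\in C,\ 1\le k\le M),\qquad S_ix=x\quad(1\le i\le N).\tag{1.1}$$

We write $\Omega$ for its solution set. Hybrid methods approach the point of $\Omega$ nearest to a given anchor by projecting the anchor onto outer approximations of $\Omega$.

In 2008, Takahashi, Takeuchi and Kubota [1] proposed a hybrid method that retains all its cuts.

**Theorem (TTK)** *Let $S:C\to C$ be nonexpansive with a nonempty fixed point set $\Omega$, and let $0\le\alpha_n\le a<1$. Take $x_0\in H$, $C_1=C$, $x_1=P_Cx_0$, and*

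$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\\ C_{n+1}=\{w\in C_n:\|y_n-w\|\le\|x_n-w\|\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases}$$

*Then $x_n\to P_\Omega x_0$ in norm.*

In 2012, Watchararuangwit, Phuangphoo and Kumam [2] adapted this scheme to (1.1). Their mappings are uniformly Lipschitz asymptotically strict pseudocontractions in the intermediate sense, a class due to Sahu, Xu and Yao [3]. With $n=(h(n)-1)N+i(n)$, their recursion is

$$\begin{cases}u_n=T^{F_M}_{r_{M,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\\ y_n=(1-\alpha_n\beta_n)u_n+\alpha_n\beta_nS_{i(n)}^{h(n)}u_n,\\ C_{n+1}=\{w\in C_n:\|y_n-w\|^2\le\|x_n-w\|^2+\theta_n\},\\ x_{n+1}=P_{C_{n+1}}x_1,\end{cases}\tag{1.2}$$

where $C_1=H$, the $T^F_r$ are resolvents, and $\theta_n\to0$ is a tolerance. They proved strong convergence when $\Omega$ is nonempty and bounded, under standard conditions on the bifunctions and parameters.

Scheme (1.2) treats its two families differently. The resolvents are multiplied, so each of them contributes to every cut. The mappings take turns. Both devices lead to strong convergence, and we ask whether they are comparable in speed.

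To isolate this question, let $S_i=P_{\Omega_i}$ for closed convex sets $\Omega_i\subset C$. Then $S_i^h=S_i$ and no tolerance is needed. With zero bifunctions, a constant $\gamma=\alpha_n\beta_n\in(0,1]$ and the initialization of Theorem (TTK), the recursion becomes

$$\begin{cases}x_0\in H,\quad C_1=C,\quad x_1=P_Cx_0,\\ y_n=(1-\gamma)x_n+\gamma P_{\Omega_{i(n)}}x_n,\\ C_{n+1}=\{w\in C_n:\|y_n-w\|\le\|x_n-w\|\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases}\tag{1.3}$$

For ordinary successive projections onto linearly regular sets, the cyclic, greedy and random orders all converge linearly [4, 5]. In 2015, Pang [6] analyzed Haugazeau's hybrid method [7], which retains two half-spaces only.

**Theorem (P)** *For finitely many linearly regular closed convex sets in $\mathbb R^d$, Haugazeau's method has error $O(n^{-1/2})$ with the greedy order and with the cyclic order.*

Pang also gave lower bounds. They concern either Haugazeau's method itself or problems in which the dimension and the number of constraints are large. They leave open what happens when all cuts are kept and both the dimension and the number of sets are fixed.

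We show that the order is decisive in this regime. Theorem 3.1, the main result, constructs two polytopes with a common unit ball, in a fixed dimension, on which the cyclic form of (1.3) has error at least $cn^{-1/2}$. It gives nearly the same bound for all orders without long repetitions simultaneously. Theorems 3.2 and 3.3 supply upper bounds for comparison.

The result for random orders is the least expected. With two sets, a fair coin makes the greedy choice at half of the steps. Yet for each $\eta>0$, in a sufficiently large fixed dimension, the coin may need $\varepsilon^{-2+\eta}$ steps to reach accuracy $\varepsilon$. The greedy order needs $O(\log^d(1/\varepsilon))$.

As is usual for worst-case bounds [8], the examples depend on $n$, while the dimension, the diameter bound and the radius of the common ball do not. The lower bounds use the initialization $C_1=C$ with an anchor outside $C$. We do not prove them for the initialization $C_1=H$ of [2].

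## 2 Preliminaries

From now on $H=\mathbb R^d$. For a nonempty closed convex set $E$, a point $y\in E$ equals $P_Ex$ exactly when $\langle y-x,w-y\rangle\ge0$ for all $w\in E$.

**Definition 2.1** A problem $(C,\Omega_1,\dots,\Omega_N,x_0)$ is *normalized* if the sets are compact and convex, each $\Omega_i$ lies in $C$, the set $\Omega=\bigcap_i\Omega_i$ contains a ball of radius $1$, and $\operatorname{diam}(C\cup\{x_0\})\le6$. Its *solution* is $P_\Omega x_0$.

**Definition 2.2** An *order* is a sequence $\{i(n)\}$ in $\{1,\dots,N\}$. A *run* is a block of consecutive equal terms. The order is

1. *cyclic* if $i(n)\equiv n\pmod N$;
2. *random* if its terms are independent and uniformly distributed;
3. *greedy* if $i(n)$ maximizes $\operatorname{dist}(x_n,\Omega_i)$.

We put
$$\mu=1-\gamma/2\in[1/2,1),\qquad \nu=\mu/(1-\mu)=2/\gamma-1,\qquad T_i=(1-\gamma)I+\gamma P_{\Omega_i}.$$
The *product form* of (1.3) is obtained by taking $y_n=T_N\cdots T_1x_n$. Each $T_i$ is firmly nonexpansive, so $\Omega\subset C_n$ in both forms.

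**Lemma 2.3** *Let $f$ be a nonconstant affine function with $f(x)>0$, and suppose that $P_{\Omega_i}x$ is the projection of $x$ onto $\{f\le0\}$. Then*
$$\{w:\|T_ix-w\|\le\|x-w\|\}=\{w:f(w)\le\mu f(x)\}.$$

*Proof* The vector $x-T_ix$ is a positive multiple of $\nabla f$, and $f$ takes the value $\mu f(x)$ at the midpoint of $x$ and $T_ix$. □

**Lemma 2.4** *For a normalized problem with solution $p$, and for either form of (1.3), put $\Delta_n=\|p-x_0\|^2-\|x_n-x_0\|^2$. Then, for $l\ge n$,*
$$\|x_l-x_n\|^2\le\Delta_n-\Delta_l,\qquad \|x_n-p\|^2\le\Delta_n\le12\operatorname{dist}(x_n,\Omega).$$
*Moreover, $\operatorname{dist}(x,\Omega)\le6\max_i\operatorname{dist}(x,\Omega_i)$ for $x\in C$.*

*Proof* Every $w\in C_n$ satisfies $\|w-x_n\|^2\le\|w-x_0\|^2-\|x_n-x_0\|^2$. Apply this to $x_l$ and to $p$. The upper bound on $\Delta_n$ follows from $\|p-x_0\|-\|x_n-x_0\|\le\operatorname{dist}(x_n,\Omega)$.

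Let $b$ be the center of a unit ball in $\Omega$, and suppose $\rho=\max_i\operatorname{dist}(x,\Omega_i)>0$. For each $i$, the point $(x+\rho b)/(1+\rho)$ is a convex combination of $P_{\Omega_i}x$ and $b+(x-P_{\Omega_i}x)/\rho$. It therefore lies in $\Omega$, and it is within $6\rho$ of $x$. □

The next lemma is what keeps the dimension fixed. It is due to Kahane [9]. We include a short proof by the method of Assouad [10].

**Lemma 2.5** *There are an integer $d_1$ and points $q_j\in\mathbb R^{d_1}$, $j\in\mathbb Z$, with $q_0=0$ and*
$$|j-k|\le\|q_j-q_k\|^2\le\tfrac{11}{10}|j-k|\qquad(j,k\in\mathbb Z).\tag{2.1}$$

*Proof* The continuous function $\psi(s)=e^{-s}|\exp(\mathrm ie^s)-1|^2$ is at most $4e^{-|s|}$ and has positive integral. For $a>1$ and $t>0$, put $\Sigma_a(t)=\sum_{l\in\mathbb Z}\psi(l\log a+\log t)$. As $a\downarrow1$, the Riemann sums $(\log a)\Sigma_a(t)$ tend to $\int\psi$ uniformly in $t$. Fix $a$ for which the relative error is at most $1/100$.

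Let $e_0,\dots,e_{D-1}$ be the standard basis of $\mathbb C^D$, and set
$$f(t)=\sum_{l\in\mathbb Z}a^{-l/2}\bigl(\exp(\mathrm ia^lt)-1\bigr)e_{l\bmod D}.$$
For $t\ne s$, the $l$th term of $f(t)-f(s)$ has squared norm $|t-s|\,\psi(l\log a+\log|t-s|)$. The $D$ terms with $l$ nearest to $-\log|t-s|/\log a$ are mutually orthogonal. The norms of the remaining terms have sum $O(a^{-D/4})|t-s|^{1/2}$.

For large $D$, the quotient $\|f(t)-f(s)\|^2/|t-s|$ thus equals $\Sigma_a(|t-s|)$ up to a relative error of $1/100$, uniformly in $t,s$. A suitable multiple of $f$, restricted to $\mathbb Z$, satisfies (2.1). □

## 3 Main results

Let $d_0=2d_1+8$. This is an absolute constant, which we have not tried to minimize.

**Theorem 3.1** *Let $\gamma\in(0,1]$, and let $n\ge2/\gamma$ be an integer.*

(i) *For every $d\ge d_0$ there is a normalized problem in $\mathbb R^d$, with $N=2$ and polytopes $C,\Omega_1,\Omega_2$, for which (1.3) with the cyclic order satisfies*
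$$\|x_l-P_\Omega x_0\|\ge c\,n^{-1/2}\qquad(1\le l\le n).$$
*Here $c>0$ depends only on $\gamma$.*

(ii) *Let $m\ge1$ be an integer and let $\kappa\ge1$. For every $d\ge d_0+2m+1$ there is a normalized problem in $\mathbb R^d$, with $N=2$ and polytopes $C,\Omega_1,\Omega_2$, for which (1.3) satisfies*
$$\|x_l-P_\Omega x_0\|\ge c\,n^{-1/2-(\kappa+3)/m}\qquad(1\le l\le n)$$
*for every order whose first $n-1$ terms contain no run longer than $\kappa\log_2n$. The problem does not depend on the order, and $c>0$ depends only on $\gamma$ and $m$.*

The iterates will pass through stages $j=1,2,\dots$. At stage $j$ the iterate is very close to the set whose index has the parity of $j$. Using that set gives a shallow cut, which moves the iterate to stage $j+1$, where the two sets exchange roles. In (ii), using the other set gives a deep cut, but this cut removes no point of any other stage.

*Proof* We treat both parts together, in seven steps. Congruences between indices of sets and stages are modulo $2$.

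In case (ii), put $R=\lfloor\kappa\log_2n\rfloor$ and $\Pi=\mu^{-R/m}\le n^{\kappa/m}$. Choose unit vectors $\xi_1,\dots,\xi_n\in\mathbb R^{m+1}$ with mutual distances at least $c_mn^{-1/m}$, where $c_m\in(0,1]$ depends only on $m$. Put $Q=2c_m^{-2}n^{2/m}$ and $E_{kj}=Q(1-\langle\xi_k,\xi_j\rangle)$. Then
$$E_{jj}=0,\qquad 1\le E_{kj}\le2Q\quad(k\ne j).$$
For $r\ge0$ and $0\le a<m$, put $b_{r,a}=\mu^{e/m}$, where $e$ is the least integer with $e\ge r$ and $e\equiv a\pmod m$. Passing from $r$ to $r+1$ multiplies the entry with $a=r\bmod m$ by $\mu$ and leaves the other entries unchanged.

In case (i), put $m=R=0$ and $Q=\Pi=1$, and omit every object involving $\xi_j$, $E_{kj}$ or $b_{r,a}$.

**Step 1. The matrix of the shallow cuts.**

Put $K_{kj}=\|q_k-q_j\|^2$. For $-1\le k\le n$ and $1\le j\le n$, define
$$A_{kj}=\begin{cases}1-K_{kj}/K_{k,k+2},& j\equiv k,\\[2pt] -\frac45(j-k-1)+\frac7{10}K_{k+1,j},& j\not\equiv k.\end{cases}\tag{3.1}$$
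By (2.1), whenever the indices are in range,
$$A_{jj}=1,\qquad A_{j-1,j}=A_{j-2,j}=0,\qquad A_{kj}\le0\quad(k<j),\tag{3.2}$$
$$A_{kj}\le\tfrac12\quad(k\equiv j,\ k\ne j),\qquad |A_{kj}|\le2n.\tag{3.3}$$
We claim that
$$\Phi_{jj'}:=\tfrac45(j'-j)+A_{j-1,j'}+A_{j-2,j'}\ge\tfrac15\qquad(j'\ne j).\tag{3.4}$$
If $j'\equiv j$, then $|j'-j|\ge2$ and
$$\Phi_{jj'}=\tfrac7{10}K_{jj'}+1-\frac{K_{j-2,j'}}{K_{j-2,j}}\ge\tfrac7{10}|j'-j|+1-\tfrac{11}{20}\bigl(|j'-j|+2\bigr)\ge\tfrac15.$$
If $j'\not\equiv j$, then
$$\Phi_{jj'}=\tfrac15+\Bigl(\tfrac7{10}-\frac1{K_{j-1,j+1}}\Bigr)K_{j-1,j'}\ge\tfrac15.$$
This proves (3.4). Note also that $\Phi_{jj}=0$.

**Step 2. Points and affine functions that realize the matrix.**

A *state* is a pair $s=(j,r)$ with $1\le j\le n$ and $0\le r\le R$. Define $\varphi_s\in\mathbb R^{d-2}$ as follows. It begins with two blocks of length $d_1+3$, one for each parity. The block for the parity of $j$ is
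$$\bigl(1,\ j/n,\ q_j/\sqrt n,\ \|q_j\|^2/n\bigr),$$
and the other block is zero. These are followed by $\xi_j$, then by the numbers $1-b_{r,a}$ for $0\le a<m$, and then by zeros. Thus $\|\varphi_s\|^2\le m+6$.

Expanding the squared distances in (3.1) shows that there are linear functionals with
$$\hat A_k(\varphi_s)=A_{kj},\qquad \hat J(\varphi_s)=j,\qquad \hat\chi(\varphi_s)=(-1)^j,\qquad \hat D_{k,a}(\varphi_s)=b_{r,a}-E_{kj}$$
for all states $s=(j,r)$. Their norms are $O(n)$, $O(n)$, $O(1)$ and $O(Q)$ respectively, with absolute constants.

For a number $\delta>0$ to be fixed in Step 3, put
$$\ell=\sqrt{\frac{\delta}{40(5m+12)Q}},\qquad t=10n\delta\Pi,\qquad U=\sqrt{n\delta}.$$
Write the points of $\mathbb R^d$ as $(z,u,w)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, and set
$$x_0=(-1,0,0),\qquad p=(n\delta,U,0),\qquad X_s=(z_s,0,\ell\varphi_s),\quad z_s=\delta j/10.$$
The linear function $v=z-\delta\hat J(w)/(10\ell)$ vanishes at every $X_s$. Define
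$$\begin{aligned}L_k&=-v+\delta\hat A_k(w)/\ell+\nu\delta&&(-1\le k\le n),\\ D_{k,a}&=-v+t\hat D_{k,a}(w)/\ell&&(1\le k\le n,\ 0\le a<m),\\ W_i&=-(z-n\delta)-\frac{U(u-U)}{1+n\delta}-3n\delta(-1)^i\hat\chi(w)/\ell&&(i=1,2).\end{aligned}$$
We call these affine functions *rows*. At the state $s=(j,r)$,
$$L_k(X_s)=\delta(A_{kj}+\nu),\qquad D_{k,a}(X_s)=t(b_{r,a}-E_{kj}).\tag{3.5}$$
In particular, $D_{k,a}(X_s)\le0$ for $k\ne j$. Furthermore, $W_i(X_s)\le5n\delta$ always, and $W_i(X_s)\le0$ if $i\equiv j$. Finally,
$$L_k(p)=(\nu-n)\delta\le0,\qquad D_{k,a}(p)=-n\delta,\qquad W_i(p)=0.\tag{3.6}$$

**Step 3. The choice of $\delta$.**

Let $\vartheta=1-\gamma/4$ in case (i) and $\vartheta=\max\{1-\gamma/4,\mu^{1/m}\}$ in case (ii). Put
$$\epsilon=\min\Bigl\{\tfrac18,\sqrt{(1-\vartheta)/2}\Bigr\}.$$
Each row has a gradient of the form $(-1,g)$ with $g\in\mathbb R^{d-1}$. By Step 2, the numbers $\|g\|$, $U$ and $\ell\|\varphi_s\|$ are all at most $B_mn\Pi Q^{3/2}\sqrt\delta$, where $B_m$ depends only on $m$. Take
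$$\sqrt\delta=\frac{\epsilon}{B_mn\Pi Q^{3/2}},\tag{3.7}$$
so that all these numbers are at most $\epsilon$. Any two rows $f,f'$ then satisfy
$$\frac{\langle\nabla f',\nabla f\rangle}{\|\nabla f\|^2}\ge\frac{1-\epsilon^2}{1+\epsilon^2}\ge\vartheta.\tag{3.8}$$

Fix a polytope $B$ that contains the ball of radius $1$ about $(3,0,0)$ and lies in the concentric ball of radius $3/2$. The constant term of each row lies in $[0,2\epsilon^2]$, so every row is negative on $B$.

**Step 4. The two sets and their projections.**

For $i=1,2$, let $\mathcal R_i$ consist of $W_i$, the $L_k$ with $k\equiv i$, and the $D_{k,a}$ with $k\not\equiv i$, where $1\le k\le n$. For a state $s=(j,r)$, define $f_{s,i}\in\mathcal R_i$ by
$$f_{s,i}=\begin{cases}L_j,&i\equiv j,\\ D_{j,\,r\bmod m},&i\not\equiv j\text{ and }r<R.\end{cases}$$
In the remaining case $f_{s,i}$ is left undefined. Whenever it is defined, we claim that
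$$f_{s,i}(X_s)>0,\qquad f'(X_s)\le\vartheta f_{s,i}(X_s)\quad\text{for all other }f'\in\mathcal R_i.\tag{3.9}$$

Suppose $i\equiv j$. Then $f_{s,i}(X_s)=(1+\nu)\delta$. By (3.3), the other $L_k$ in $\mathcal R_i$ have value at most $(\frac12+\nu)\delta=(1-\gamma/4)(1+\nu)\delta$. The remaining rows in $\mathcal R_i$ are nonpositive at $X_s$.

Suppose $i\not\equiv j$. Then $f_{s,i}(X_s)=t\mu^{r/m}\ge10n\delta$. The other $D_{j,a}$ have value at most $t\mu^{(r+1)/m}$. All remaining rows have value at most $5n\delta$. Since $\vartheta\ge\frac12$, this proves (3.9).

Let
$$Y_{s,i}=X_s-\frac{f_{s,i}(X_s)}{\|\nabla f_{s,i}\|^2}\nabla f_{s,i}$$
be the projection of $X_s$ onto $\{f_{s,i}\le0\}$. By (3.8) and (3.9), every row in $\mathcal R_i$ is nonpositive at $Y_{s,i}$. Define
$$\Omega_i=\operatorname{conv}\bigl(B\cup\{p\}\cup\{Y_{s,i}\}_s\bigr),\qquad C=\operatorname{conv}\bigl(\Omega_1\cup\Omega_2\cup\{X_s\}_s\bigr).$$
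Every row in $\mathcal R_i$ is nonpositive on $\Omega_i$. Hence $Y_{s,i}\in\Omega_i\subset\{f_{s,i}\le0\}$, and so
$$P_{\Omega_i}X_s=Y_{s,i}.\tag{3.10}$$
The points $p$, $X_s$ and $Y_{s,i}$ lie within $1/2$ of the origin. The problem is therefore normalized.

**Step 5. The solution is $p$.**

For every $x\in\Omega$,
$$0\ge W_1(x)+W_2(x)=-\frac{2\langle p-x_0,x-p\rangle}{1+n\delta}.$$
Since $p\in\Omega$, it follows that $p=P_\Omega x_0$. Comparing second coordinates and using (3.7), we get, for every state $s$,
$$\|X_s-p\|\ge U=\frac{\epsilon}{B_m\sqrt n\,\Pi Q^{3/2}}.\tag{3.11}$$
The right-hand side is at least the bound asserted in (i) or (ii). It remains to prove that each of $x_1,\dots,x_n$ is one of the points $X_s$.

**Step 6. Each $X_s$ solves its projection problem.**

Fix $s=(j,r)$ and let $I_r=\{a:0\le a<\min(r,m)\}$. Call a set *admissible for $s$* if it is the intersection of $C$ with the half-spaces
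$$L_k\le\nu\delta\quad(1\le k<j),\qquad D_{j,a}\le tb_{r,a}\quad(a\in I_r),$$
and with any finite number of half-spaces $D_{k,a}\le\beta$ having $k<j$ and $\beta\ge0$.

Let $C'$ be such a set. By (3.2) and (3.5), $X_s\in C'$. We prove that $X_s=P_{C'}x_0$. Put
$$G(x)=\frac{\langle X_s-x_0,x-X_s\rangle}{1+z_s},\qquad \tau_a=\frac{\ell^2(1-b_{r,a})}{t(1+z_s)}\ge0,$$
$$\Psi=G+\tfrac18(L_{j-1}-\nu\delta)+\tfrac18(L_{j-2}-\nu\delta)+\sum_{a\in I_r}\tau_a(D_{j,a}-tb_{r,a}).$$
It suffices to show that $G\ge\Psi$ on $C'$ and $\Psi\ge0$ on $C$.

For the first inequality, only the rows $L_{-1}$ and $L_0$, which occur when $j\le2$, need comment. They are at most $\nu\delta$ at every $X_{s'}$ by (3.2), and hence at every $Y_{s',i}$ by (3.8). They are nonpositive on $B\cup\{p\}$. So they are at most $\nu\delta$ on all of $C$, and $G\ge\Psi$ on $C'$.

For the second inequality, we check the points that generate $C$.

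*(a) The points $X_{s'}$.* For $s'=(j',r')$,
$$\Psi(X_{s'})=\frac\delta8\Phi_{jj'}+\frac{\ell^2\langle\varphi_s,\varphi_{s'}-\varphi_s\rangle}{1+z_s}+\sum_{a\in I_r}\tau_at\,(b_{r',a}-b_{r,a}-E_{jj'}).$$
If $j'\ne j$, then (3.4) and $\tau_at\le\ell^2$ give
$$\Psi(X_{s'})\ge\frac\delta{40}-2(m+6)\ell^2-3mQ\ell^2\ge0.$$
If $j'=j$, the terms with $a\in I_r$ cancel, leaving
$$\Psi(X_{s'})=\frac{\ell^2}{1+z_s}\sum_{a\notin I_r}(1-b_{r,a})(b_{r,a}-b_{r',a}).$$
This is nonnegative because $b_{r,a}=b_{0,a}\ge b_{r',a}$ for $a\notin I_r$. Note that $\Psi(X_s)=0$.

*(b) The points $Y_{s',i}$.* The multipliers in $\Psi$ have sum
$$\Lambda=\tfrac14+\sum_{a\in I_r}\tau_a\le\tfrac14+m\ell^2/t\le\tfrac12.$$
Thus $\nabla\Psi=(1-\Lambda,g)$ with $\|g\|\le2\epsilon$. For every row $f$ we have $\langle\nabla\Psi,-\nabla f\rangle\ge\frac12-2\epsilon^2>0$. Hence $\Psi(Y_{s',i})\ge\Psi(X_{s'})\ge0$.

*(c) The polytope $B$.* For $x\in B$, the first coordinate of $x-X_s$ is at least $1$, and the remaining part has norm at most $2$. Hence $\Psi(x)\ge\frac12-4\epsilon\ge0$.

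*(d) The point $p$.* By (3.6),
$$\Psi(p)\ge(1-\Lambda)n\delta-z_s-(m+6)\ell^2-m\ell^2\ge\tfrac25n\delta-\tfrac1{40}\delta>0.$$

Consequently $G\ge0$ on $C'$, which means that $X_s=P_{C'}x_0$.

**Step 7. The iterates follow the states.**

We prove by induction on $l\le n$ that $C_l$ is admissible for a state $s=(j,r)$ such that $j\le l$ and the last $r$ indices used before step $l$ are incongruent to $j$. Step 6 then gives $x_l=X_s$.

The set $C_1=C$ is admissible for $(1,0)$. Suppose the assertion holds for some $l<n$.

If $i(l)\equiv j$, then by (3.10) and Lemma 2.3 the new cut is
$$L_j\le\mu(1+\nu)\delta=\nu\delta.$$
So $C_{l+1}$ is admissible for $(j+1,0)$. In case (i) this happens at every step.

If $i(l)\not\equiv j$, the order has a run of length $r+1$ ending at $l$, so $r<R$. With $a=r\bmod m$, the new cut is
$$D_{j,a}\le\mu tb_{r,a}=tb_{r+1,a}.$$
So $C_{l+1}$ is admissible for $(j,r+1)$.

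The induction is complete, and (3.11) proves the theorem. □

The exponent $1/2$ is the best possible. The proof is Pang's argument [6, Theorem 4.8], adapted to (1.3).

**Theorem 3.2** *There is an absolute constant $c'$ such that, for every normalized problem in any dimension, (1.3) satisfies*
$$\|x_n-P_\Omega x_0\|^2\le\frac{c'N}{\gamma^2n}$$
*with the cyclic order. The same bound holds in expectation with the random order.*

*Proof* The cut at step $l$ gives $\|x_{l+1}-x_l\|\ge\frac\gamma2\operatorname{dist}(x_l,\Omega_{i(l)})$.

In the cyclic order, each index occurs at some step $l\in[n,n+N-1]$. By Lemma 2.4, $\operatorname{dist}(x_n,\Omega_i)\le\frac3\gamma(\Delta_n-\Delta_{n+N})^{1/2}$ for every $i$, and therefore
$$\Delta_n-\Delta_{n+N}\ge(\gamma/216)^2\Delta_n^2.$$
In the random order, a farthest set is chosen with conditional probability at least $1/N$. Lemma 2.4 and Jensen's inequality give
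$$\mathbb E\Delta_n-\mathbb E\Delta_{n+1}\ge N^{-1}(\gamma/144)^2(\mathbb E\Delta_n)^2.$$
A nonnegative sequence $\{a_k\}_{k\ge0}$ with $a_{k+1}\le a_k-\beta a_k^2$ satisfies $a_k\le1/(\beta k)$ for $k\ge1$. Since $\Delta_n$ is nonincreasing and $\Delta_1\le36$, both assertions follow. □

For comparison, we show that this slowness cannot occur when every cut is deep. The proof combines Helly's theorem with a volume count.

**Theorem 3.3** *For every normalized problem in $\mathbb R^d$, the greedy order and the product form of (1.3) both satisfy*
$$\|x_n-P_\Omega x_0\|\le A\exp(-an^{1/d}),$$
*where $A,a>0$ depend only on $d$, $N$ and $\gamma$.*

*Proof* Put $\rho_j=\operatorname{dist}(x_j,\Omega)$ and $\rho=\min_{j\le n}\rho_j$. By Lemma 2.4, $\|x_n-P_\Omega x_0\|^2\le12\rho$. So we may assume $\rho>0$, and it is enough to bound $\rho$.

**Step 1. Every cut is deep.**

Let $c=\gamma^2/(144N)$. We claim that $\|x_j-y_j\|\ge2c\rho_j$. For the greedy order this follows from Lemma 2.4.

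For the product form, let $s_1,\dots,s_N$ be the lengths of the steps leading from $x_j$ to $y_j$. Then $\operatorname{dist}(x_j,\Omega_i)\le\gamma^{-1}\sum_ks_k$ for every $i$. Firm nonexpansiveness gives
$$\sum_ks_k^2\le\rho_j^2-\|y_j-P_\Omega x_j\|^2\le2\rho_j\|x_j-y_j\|.$$
Lemma 2.4 and the Cauchy–Schwarz inequality now yield the claim.

Write the $k$th cut as $\{h_k\le0\}$, with $h_k$ affine and $\|\nabla h_k\|=1$. The function $h_k$ is nonpositive on $\Omega$ and vanishes somewhere in $C$. For $j,k\le n$, the numbers $g_{kj}=h_k(x_j)/\rho_j$ therefore satisfy
$$-V\le g_{kj}\le1,\qquad g_{jj}\ge c,\qquad g_{kj}\le0\quad(k<j),\tag{3.12}$$
where $V=6/\rho\ge1$. For $0\le i<k\le n$, say that $k$ *follows* $i$ if $|g_{kj}|\le d$ for all $i<j\le k$.

**Step 2. Every $l\le n$ is reached from $0$ by a chain of at most $d$ followers.**

Since $\|x_j-x_0\|<\|x_{l+1}-x_0\|$ for $j\le l$, no point of $\operatorname{conv}\{x_1,\dots,x_l\}$ satisfies the first $l$ cuts. These cuts have a common point. By Helly's theorem, some $d$ or fewer of them already exclude the convex hull.

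By the minimax theorem, there are $J\subset\{1,\dots,l\}$ with $|J|\le d$ and weights $\lambda_k\ge0$ such that
$$\sum_{k\in J}\lambda_kg_{kj}>0\qquad(1\le j\le l).$$
Taking $j=l$ shows that $l\in J$ and $\lambda_l>0$.

Given $0\le i<l$, let $k$ have the largest weight among the elements of $J$ exceeding $i$. For $i<j\le k$, (3.12) gives $0<\lambda_k(g_{kj}+d-1)$. So $k$ follows $i$. Starting at $0$ and repeating, we reach $l$ in at most $d$ moves.

**Step 3. Each index has few followers.**

Fix $i$. The vectors $(h(x_j)/\rho_j)_{j\le n}$, with $h$ affine, form a space $Z$ of dimension at most $d+1$. It contains each $g_k=(g_{kj})_{j\le n}$. For $k\ge i$, put
$$Z_k=\{v\in Z:\ |v_j|\le dV\text{ for all }j,\ \ |v_j|\le d\text{ for }i<j\le k\}.$$
These symmetric convex bodies decrease with $k$, and $V^{-1}Z_i\subset Z_k$.

Group the followers $k$ of $i$ by the integer part of $\log_2(\operatorname{vol}Z_i/\operatorname{vol}Z_k)$. There are at most $1+(d+1)\log_2V$ groups. Consider a group with first element $k'$ and last element $k''$. For $k$ in this group, the sets $g_k+\frac c{3d}Z_{k''}$ lie in $2Z_{k'}$. They are disjoint, because $g_{ll}-g_{kl}\ge c$ for $k<l$. Comparing volumes, the group has at most $2(6d/c)^{d+1}$ elements.

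Together with Step 2, this gives
$$n\le d\Bigl[2(6d/c)^{d+1}\bigl(1+(d+1)\log_2(6/\rho)\bigr)\Bigr]^d.$$
Solving for $\rho$ finishes the proof. □

## 4 Deduced theorems

Fix $N\ge2$ and $\gamma\in(0,1]$. Let $e_{\rm cyc}(n,d)$ be the supremum of $\|x_n-P_\Omega x_0\|$ over normalized problems with $N$ sets in $\mathbb R^d$, for (1.3) with the cyclic order. Define $e_{\rm ran}(n,d)$ in the same way from the expected error of the random order.

**Theorem 4.1** *Let $n\ge4/\gamma$. If $d\ge d_0$, then*
$$c_1n^{-1/2}\le e_{\rm cyc}(n,d)\le c_2n^{-1/2}.$$
*If $m\ge1$ is an integer and $d\ge d_0+2m+1$, then*
$$c_3n^{-1/2-5/m}\le e_{\rm ran}(n,d)\le c_2n^{-1/2}.$$
*The positive constants $c_1,c_2$ depend only on $N$ and $\gamma$, and $c_3$ depends only on $\gamma$ and $m$.*

*Proof* The upper bounds follow from Theorem 3.2. For the lower bounds, take the problems of Theorem 3.1, with $\kappa=2$ in part (ii), and set $\Omega_i=C$ for $i\ge3$. Steps with these indices change nothing, so we delete them.

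The cyclic order becomes the cyclic order on $\{1,2\}$. Conditionally on the deleted positions, the random order becomes a sequence of fair coin tosses. With $R=\lfloor2\log_2n\rfloor$, the probability of a run longer than $R$ among at most $n$ tosses is at most $n2^{-R}\le2/n\le1/2$. Theorem 3.1 applies outside this event. □

**Remark 4.2** For the cyclic order in dimension $d\ge d_0$, keeping all cuts gives no better worst-case exponent than Theorem (P) guarantees with two half-spaces. For the random order, Theorem 4.1 determines the limit of the exponent as $d\to\infty$. It does not determine the exponent for a given $d$.

We return to the two devices in (1.2). The standing assumptions on a bifunction $F$ in [2] are that it vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Its resolvent $T_r^Fx$ is the point $z\in C$ satisfying
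$$F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0\qquad(y\in C).$$

**Theorem 4.3** *Let $r>0$ and $\eta>0$. There are $d$ and $a,A,c>0$ with the following property. For every sufficiently large $n$, there are a polytope $C\subset\mathbb R^d$, an anchor $x_0$, and bifunctions $F_1,F_2$ satisfying the standing assumptions, whose solution sets form a normalized problem, such that:*

(i) *scheme (1.3) with $y_l=T_r^{F_2}T_r^{F_1}x_l$ gives $\|x_n-P_\Omega x_0\|\le A\exp(-an^{1/d})$;*

(ii) *scheme (1.3) with $y_l=T_r^{F_{i(l)}}x_l$ gives $\|x_n-P_\Omega x_0\|\ge cn^{-1/2-\eta}$ for the cyclic order, and with probability at least $1-2/n$ for the random order.*

*Proof* Apply Theorem 3.1(ii) with $\gamma=r/(1+r)$, $\kappa=2$ and $m\ge5/\eta$. Put
$$F_i(x,y)=\tfrac12\operatorname{dist}(y,\Omega_i)^2-\tfrac12\operatorname{dist}(x,\Omega_i)^2.$$
The standing assumptions hold, and the solution set of $F_i$ is $\Omega_i$.

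The point $T_r^{F_i}x$ minimizes $\operatorname{dist}(y,\Omega_i)^2+r^{-1}\|y-x\|^2$ over $y\in C$. The unconstrained minimizer is $T_ix$, which lies in $C$ when $x\in C$. So $T_r^{F_i}=T_i$ on $C$.

Assertion (i) now follows from Theorem 3.3. Assertion (ii) follows from Theorem 3.1(ii) and the estimate for runs in the preceding proof. □

**Remark 4.4** Forming the product of the two resolvents, as (1.2) does, costs one additional evaluation per step. By Theorem 4.3, omitting this evaluation can raise the number of steps from a power of $\log(1/\varepsilon)$ to nearly $\varepsilon^{-2}$.

## 5 Numerical examples

The values below illustrate the construction. They come directly from its formulas and are not used in the proofs.

**Example 5.1** For a small number of stages, we can take $q_j$ with orthonormal increments, so that $K_{kj}=|k-j|$. Formula (3.1) then gives Table 1. A positive entry $A_{kj}$ means that the $k$th shallow cut removes the points of stage $j$.

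**Table 1** The entries $A_{kj}$ for $K_{kj}=|k-j|$

| $k\backslash j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| 1 | 1 | 0 | 0 | −0.2 | −1 | −0.4 |
| 2 | 3 | 1 | 0 | 0 | −0.2 | −1 |
| 3 | 0 | 3 | 1 | 0 | 0 | −0.2 |
| 4 | 6 | 0 | 3 | 1 | 0 | 0 |
| 5 | −1 | 6 | 0 | 3 | 1 | 0 |
| 6 | 9 | −1 | 6 | 0 | 3 | 1 |

In the first column, the odd rows, which belong to $\Omega_1$, have values $1,0,-1$. The even rows, which belong to $\Omega_2$, have values $3,6,9$. The iterate is thus close to the set that the cyclic order is about to use, and far from the other one. Lemma 2.5 allows this pattern to continue for arbitrarily many stages in one fixed dimension.

**Example 5.2** In the problem of Theorem 3.1(ii) with $R\ge3$ and $n\ge9$, the order $1,1,1,2,1,2,2,1$ produces the states
$$(1,0),\ (2,0),\ (2,1),\ (2,2),\ (3,0),\ (4,0),\ (5,0),\ (5,1),\ (6,0).$$
The second, third and seventh steps use the farther set. Their cuts are deep, but the iterate still arrives at $X_{(6,0)}$, the point that the cyclic order reaches without them.
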